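\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ts}{\theta^*}

\begin{document}

\title{A Mergeable Bias-Correction DC Method for Nonlinear Estimation under Memory Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that nonlinear $M$-estimation can be carried out by divide-and-conquer (DC) with polylogarithmic memory and no first-order loss, whatever the number of batches, their sizes and the order in which they are merged. The loss may be nonsmooth and nonconvex, the batches may have different distributions, and no batch has to identify the parameter. Each summary consists of a scale matrix, a linear correction and a few weighted observations. It is strictly unbiased for the full-data loss, and it reproduces that loss (the sum, not the average) up to an additive $o_p(1)$ around the true parameter. Hence the global estimator is asymptotically equivalent to the full-data estimator, and the posterior distribution is recovered in total variation. Quantile, logistic, nonlinear and local polynomial regression are covered. We also determine the price of making the estimator itself strictly unbiased. In $p$-dimensional linear regression, a one-pass rule with $o(p^2)$ bits of memory can do so only by inflating the variance exponentially in $p$. For two batches the exponential order is attained.
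\end{abstract}

\section{Introduction}

In divide-and-conquer (DC) estimation, $n$ observations are split into $N$ batches, each batch is condensed to a summary, and the summaries are aggregated. Averaging local estimators does not reduce their bias, so it typically needs $N=o(\sqrt n)$; see Zhang, Duchi and Wainwright (2013), Rosenblatt and Nadler (2016), and Volgushev, Chao and Cheng (2019). Multi-round methods relax the restriction by visiting the data again (Jordan, Lee and Yang, 2019; Chen, Liu and Zhang, 2019). Online methods use one pass (Polyak and Juditsky, 1992; Luo and Song, 2020). They process each batch in the light of the earlier ones, however, and their theory requires the early data to locate the parameter.

Lin and Li (2019) asked for more. They sought a rule with no iteration, no constraint on $N$ or on the batch size $m$, no assumption that the batches are identically distributed, and an aggregate that can be updated in small memory. For shrinkage estimators in a linear model they proposed a global bias-correction, obtained by regressing the local estimators on their known bias directions, and stressed that it is strictly unbiased. For nonlinear and nonparametric models, including scores with jumps, no exact representation of the local estimator is available, and they left the theory open.

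Computer science has a natural formulation of these requirements. A summary is \emph{mergeable} if two summaries can be combined into one of the same size, in any order (Agarwal et al., 2013). The known guarantees hold for arbitrary data and are too coarse for inference. A quantile summary with rank error $\epsilon n$ has size of order at least $1/\epsilon$ (see Karnin, Lang and Liberty, 2016), which is $\sqrt n$ at statistical precision. Regression coresets and sketches control the relative error of the loss (Munteanu et al., 2018; Mai et al., 2023; Shashank, Chakraborty and Kar, 2026), whereas inference needs a relative error $o(1/n)$. The remedian of Rousseeuw and Bassett (1990) uses logarithmic storage but loses the $\sqrt n$ rate. Small Bayesian coresets can be accurate, but they are optimized against the whole sample (Naik, Rousseau and Campbell, 2022; Campbell, 2024).

In this paper we construct a mergeable summary that is accurate at statistical precision. The bias-correction is applied to the loss function instead of the estimator, and it is renewed as the summaries are merged. The results are as follows.
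\begin{enumerate}
\item[1)] \emph{Global bias-correction.} The summary is a strictly unbiased estimator of the full-data loss, up to a constant.
\item[2)] \emph{Polylogarithmic memory.} For any $N$, any batch sizes and any merging order, a number of observations polynomial in $p$, $\log n$ and $1/\epsilon$ gives additive accuracy $\epsilon$ on the scale of the log-likelihood.
\item[3)] \emph{Efficiency.} The global estimator has the same first-order expansion as the full-data estimator, with no variance inflation.
\item[4)] \emph{Generality.} The loss need only be Lipschitz and weakly convex, with quadratic expectation. Any batch or union of batches may have a singular design.
\item[5)] \emph{Limits.} Without the statistical condition, polynomial memory is necessary. Strict unbiasedness of the estimator costs either memory of the order of the Gram matrix or exponential variance.
\end{enumerate}
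To our knowledge, 2) and 3) were not known together for a mergeable rule even for the median of an i.i.d.\ sample.

The construction combines familiar devices. Merging by levels is due to Bentley and Saxe (1980), and sampling by sensitivity to Langberg and Schulman (2010). Linearization at a pilot point is the control variate of Johnson and Zhang (2013) and Bardenet, Doucet and Holmes (2017), and is related to the preprocessing of Portnoy and Koenker (1997). The new point is that the pilot can be taken from the compressed loss itself at every level, without the errors compounding. This rests on an importance score whose total is controlled by convexity alone and which is stable under a change of pilot or of batch.

The paper is organized as follows. Section 2 formulates the problem. Section 3 gives the method and the main theorems. Section 4 treats nonlinear and nonparametric regression, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

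\section{Problem Formulation}

\subsection{Divide-and-conquer}

Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed. The parameter of interest $\ts$ lies in a known compact set $\Theta\subset\R^p$. For a given loss put
\[
\ell_i(\theta)=\ell(\theta,Z_i),\qquad L(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad \widehat\theta\in\arg\min_{\Theta}L .
\]
The observations are divided into $N$ batches of arbitrary sizes. Each batch is summarized without any knowledge of the others. Summaries are then merged two at a time until one remains. The partition and the merging order are arbitrary, but do not depend on the $Z_i$. Merging each new batch into a running summary gives online updating, and a balanced tree gives parallel aggregation. The memory constraint applies to every summary, including the last. In Sections 3 and 4 we count stored observations and real numbers.

\subsection{Motivating examples and related issues}

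\emph{Example 1. Quantile regression.} Let $Y_i=x_i^T\ts+e_i$, where $x_i$ is nonrandom and $e_i$ has distribution function $F_i$, density $f_i$ and $\tau$-quantile zero. Take $\ell_i(\theta)=\rho_\tau(Y_i-x_i^T\theta)$ with $\rho_\tau(u)=u(\tau-1\{u<0\})$. Write $u=x_i^T(\theta-\ts)$. Suppose that $|u|\le B$ on $\Theta$, that $f_i\le\overline f$ everywhere, and that $f_i\ge\underline f>0$ on $[-B,B]$. Then
\[
E[\ell_i(\theta)-\ell_i(\ts)]=\int_0^u(F_i(v)-\tau)\,dv
\]
is at most $\overline fu^2/2$ for all $\theta$, and at least $\underline fu^2/2$ on $\Theta$.

\emph{Example 2. Logistic regression.} Let $\ell_i(\theta)=\log(1+e^{x_i^T\theta})-Y_ix_i^T\theta$ in the logistic model, with $|x_i^T\theta|\le B$ on $\Theta$. The same expectation is at most $u^2/8$ for all $\theta$, and at least $c_Bu^2$ on $\Theta$ for some $c_B>0$.

Neither example restricts the arrangement of the $x_i$. The data may be sorted by a covariate, or each batch may come from one site with its own indicator variable. The local estimators are then not even unique. Moreover, replacing a local loss by a Taylor polynomial leaves a remainder whose mean does not average out over batches, and in Example 1 there is no Hessian to expand with. We therefore keep the remainder, in a compressed but unbiased form.

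\section{Global bias-correction estimate by merging}

\subsection{Modeling}

Each observation comes with a known nonrandom positive semidefinite matrix $H_i$ that sets its scale. For an index set $A$ put
\[
H_A=\sum_{i\in A}H_i,\qquad \|v\|_i^2=v^TH_iv,\qquad \|v\|_A^2=v^TH_Av .
\]
We write $H$ and $\|\cdot\|$ when $A=\{1,\dots,n\}$. Let $d\in\{1,\dots,p\}$ bound the ranks of the $H_i$. For constants $K\ge1$, $0<\kappa\le1$ and $b_i\ge0$, we suppose the following.
\begin{enumerate}
\item[{\it C1}.] $|\ell_i(\theta)-\ell_i(\theta')|\le\|\theta-\theta'\|_i$ on $\R^p$, and $\ell_i(\theta)+K\|\theta\|_i^2$ is convex.
\item[{\it C2}.] The function $r_i(\theta)=E[\ell_i(\theta)-\ell_i(\ts)]$ satisfies
\[
r_i(\theta)\le K\|\theta-\ts\|_i^2+b_i\ \text{ on }\R^p,\qquad
r_i(\theta)\ge\kappa\|\theta-\ts\|_i^2-b_i\ \text{ on }\Theta .
\]
\end{enumerate}
The number $\Delta=\sum_ib_i$ measures how far the observations disagree about $\ts$. Examples 1 and 2 satisfy both conditions with $H_i=x_ix_i^T$, $d=1$ and $\Delta=0$.

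Let $\psi_i(\theta)$ be a measurable choice of generalized gradient of $\ell_i$, meaning that $\psi_i(\theta)+2KH_i\theta$ is a subgradient of the convex function in {\it C1}. For $i\in A$ and a pilot point $c$, let $\omega_i^A(c,r)$ be the Lipschitz constant, with respect to $\|\cdot\|_A$, of
\[
\theta\mapsto\ell_i(\theta)-\psi_i(c)^T\theta
\]
on the open ball $\{\|\theta-c\|_A<r\}$. Define the \emph{importance}
\begin{equation}\label{imp}
s_i^A(c)=\sup_{r\ge1}\ \omega_i^A(c,r)/r .
\end{equation}
For losses that depend on $x_i^T\theta$ only, this is a one-dimensional calculation. In Example 1 take $\psi_i(c)=x_i(1\{Y_i\le x_i^Tc\}-\tau)$ and let $\gamma_i=x_i^TH_A^+x_i$ be the leverage, where $+$ denotes the pseudo-inverse. For $x_i\ne0$,
\[
s_i^A(c)=\frac{\gamma_i}{\max\{\gamma_i^{1/2},\,|Y_i-x_i^Tc|\}} .
\]

\subsection{Estimation}

A \emph{block} for an index set $A$ consists of $H_A$, a vector $a\in\R^p$, and some observations $Z_l$, $l\in A$, with positive weights $w_l$. It represents the surrogate loss
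\[
Q_A(\theta)=a^T\theta+\sum_lw_l\ell_l(\theta).
\]
Fix an integer $k$, the only tuning parameter. A block with at most $k$ observations is left unchanged. A larger block is \emph{reduced} as follows.
\begin{enumerate}
\item[1)] Choose measurably a point $c\in\Theta$ with $Q_A(c)\le\min_\Theta Q_A+1$.
\item[2)] Put $s_l=s_l^A(c)$ and $W=\sum_lw_ls_l$. Draw $I_1,\dots,I_k$ independently, with $P(I_j=l)=w_ls_l/W$. Give a drawn observation the weight
\[
w_l'=\#\{j:I_j=l\}\,\frac{W}{ks_l},
\]
and discard the others by setting $w_l'=0$. If $W=0$, discard all of them.
\item[3)] Correct the linear term:
\begin{equation}\label{corr}
a'=a+\sum_l(w_l-w_l')\,\psi_l(c).
\end{equation}
\end{enumerate}

A batch is made into a block with $a=0$ and unit weights, reduced, and given level $0$. A \emph{summary} is a list of blocks of distinct levels. To merge two summaries, pool their lists. While two blocks share a level $j$, add their matrices and vectors, unite their weighted observations, reduce the result and give it level $j+1$. Ties are resolved without looking at the data.

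A block of level $j$ covers $2^j$ batches. Every summary therefore has at most $1+\log_2N$ blocks, each with $p(p+3)/2$ numbers and at most $k$ weighted observations. Let $Q$ be the sum of the surrogates in the final summary. The global estimator is
\[
\widetilde\theta\in\arg\min_\Theta Q .
\]
When the loss and $\Theta$ are convex, all the minimizations are convex programs.

\subsection{Theoretical property}

Define the error $\mathcal E$ by
\[
Q(\theta)-Q(\ts)=L(\theta)-L(\ts)+\mathcal E(\theta).
\]

\noindent{\bf Lemma 3.1.} {\it Under Condition C1, $E[\mathcal E(\theta)\mid Z_1,\dots,Z_n]=0$ for every $\theta$ and every $k\ge1$.}

\medskip
The next lemma collects the properties of the importance. Below, $C$, $C_0$ and $C_1$ are absolute constants.

\medskip
\noindent{\bf Lemma 3.2.} {\it Under Conditions C1 and C2:
\begin{enumerate}
\item[(i)] $s_i^A(c)\le s_i^B(c)\le2$ whenever $i\in B\subset A$;
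\item[(ii)] $s_i^A(c)\le4R\,s_i^A(c')$ whenever $\|c-c'\|_A\le R$ and $R\ge1$;
\item[(iii)] $\sum_{i\in A}E\,s_i^A(\ts)\le CKd(p+\Delta)\log(2n)$ for every $A$.
\end{enumerate}}

We now state the main result.

\medskip
\noindent{\bf Theorem 3.3.} {\it Suppose Conditions C1 and C2 hold. Let $0<\eta\le1/2$, $0<\epsilon\le\kappa/4$, $\lambda=\log(2n/\eta)$, and
\begin{equation}\label{size}
k\ge C_0\,K^2\kappa^{-6}d^2(p+\Delta)^5\lambda^6\,\epsilon^{-2}.
\end{equation}
Then, for any batches and any merging order, with probability at least $1-\eta$,
\begin{equation}\label{main}
|\mathcal E(\theta)|\le\epsilon\,(1+\|\theta-\ts\|^2)\quad\text{for all }\theta\in\Theta .
\end{equation}
On the same event, with $R^2=C_1\kappa^{-2}(p+\Delta+\lambda)$,
\[
\|\widetilde\theta-\ts\|\le R,\q\quad L(\widetilde\theta)\le\min_\Theta L+2\epsilon(1+R^2).
\]}

The theorem does not require $H$, or any $H_A$, to be invertible. It also covers shrinkage estimators. Let $P$ be any penalty, possibly chosen after the data have been discarded, and let $\widetilde\theta_P$ and $\widehat\theta_P$ minimize $Q+P$ and $L+P$ over $\Theta$. By (\ref{main}), $\widetilde\theta_P$ minimizes $L+P$ to within $\epsilon(2+\|\widetilde\theta_P-\ts\|^2+\|\widehat\theta_P-\ts\|^2)$.

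For the limiting distribution we use the usual quadratic expansion. It concerns the full sample only.
\begin{enumerate}
\item[{\it C3}.] $H$ is invertible. For each fixed $r$, the ball $\{\|\theta-\ts\|\le r\}$ lies in $\Theta$ for large $n$, and
\[
\sup_{|u|\le r}\Big|L(\ts+H^{-1/2}u)-L(\ts)+u^T\xi_n-\tfrac12u^TG_nu\Big|=o_p(1).
\]
Here $\xi_n=O_p(1)$, and $G_n$ is nonrandom and positive definite, with eigenvalues bounded away from $0$ and $\infty$.
\end{enumerate}

\noindent{\bf Theorem 3.4.} {\it Suppose Conditions C1 and C2 hold with $\Theta$, $K$ and $\kappa$ fixed and $\Delta$ bounded. Let $n\to\infty$ and $k/\log^6n\to\infty$. For any sequence of partitions and merging orders:
\begin{enumerate}
\item[(i)] $\|\widetilde\theta-\ts\|=O_p(1)$ and $L(\widetilde\theta)=\min_\Theta L+o_p(1)$.
\item[(ii)] Under Condition C3, both $H^{1/2}(\widetilde\theta-\ts)$ and $H^{1/2}(\widehat\theta-\ts)$ equal $G_n^{-1}\xi_n+o_p(1)$.
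\item[(iii)] Let $\Theta$ be convex with nonempty interior, and let $\pi$ be a prior density on $\Theta$ bounded away from $0$ and $\infty$. The densities proportional to $e^{-Q}\pi$ and $e^{-L}\pi$ are at total variation distance $o_p(1)$.
\end{enumerate}}

In Example 1, Condition {\it C3} is the standard expansion (Koenker, 2005, Chapter 4). It holds when $\ts$ is interior, $\lambda_{\min}(H)\to\infty$, the largest full-sample leverage tends to zero, and the $f_i$ are equicontinuous at zero. Thus quantile regression keeps its full-data normal limit even when every batch is a single observation.

\section{Extensions}

\subsection{Global bias-correction estimate in nonlinear model}

For i.i.d.\ data, our conditions follow from standard assumptions of $M$-estimation together with weak convexity. The model may be misspecified.

\medskip
\noindent{\bf Corollary 4.1.} {\it Let the $Z_i$ be i.i.d. Suppose that, for a constant $\Lambda>0$ and all $z$, $\ell(\cdot,z)$ is $\Lambda$-Lipschitz on $\R^p$ and $\ell(\theta,z)+\Lambda|\theta|^2$ is convex. Suppose that $\ts$ is an interior point of $\Theta$ and the unique minimizer of the risk on $\Theta$, that the risk has a second-order expansion at $\ts$ with positive definite Hessian $G$, and that $\ell_1$ is almost surely differentiable at $\ts$. Take $H_i=\Lambda^2I$ and $k/\log^6n\to\infty$. Then, for any batches and any merging order,
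\[
\sqrt n(\widetilde\theta-\widehat\theta)\stackrel{p}{\to}0,\qquad
\sqrt n(\widetilde\theta-\ts)\stackrel{d}{\to}N\big(0,\,G^{-1}\operatorname{Cov}(\nabla\ell_1(\ts))\,G^{-1}\big).
\]}

For the model $Y=q(\theta,X)+e$ considered by Lin and Li (2019), take $\ell=\rho(Y-q(\theta,X))$ with $\rho$ convex and Lipschitz. The Lipschitz and convexity assumptions hold when $q$ has uniformly bounded first and second derivatives in $\theta$. This includes nonlinear quantile and Huber regression. It also includes least squares when $Y$ and $q$ are bounded.

\subsection{Global bias-correction estimate in nonparametric model}

Let $Y_i=g(X_i)+e_i$, where the $X_i\in[0,1]$ are nonrandom, $g$ is H\"older of order $\alpha$, and the errors are as in Example 1. Fix a point $x$ and a bandwidth $h\asymp n^{-1/(2\alpha+1)}$. Put $p=\lceil\alpha\rceil$ and $z_i=(\{(X_i-x)/h\}^j)_{0\le j<p}$. The local polynomial quantile loss is
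\[
\ell_i(\theta)=v_i\,\rho_\tau(Y_i-z_i^T\theta),
\]
where the kernel weights $v_i\in[0,1]$ vanish for $|X_i-x|>h$. Let $\ts\in\Theta$ be the vector of scaled Taylor coefficients of $g$ at $x$, so that $\ts_1=g(x)$. The smoothing bias is absorbed by $\Delta$.

\medskip
\noindent{\bf Corollary 4.2.} {\it Take $H_i=v_iz_iz_i^T$. Suppose that $\sum_iv_i=O(nh)$, that $\lambda_{\min}(H)/(nh)$ is bounded away from zero, and that the $f_i$ are uniformly bounded, and uniformly bounded away from zero on compact sets. If $k/\log^6n\to\infty$, then for any batches and any merging order, $L(\widetilde\theta)=\min_\Theta L+o_p(1)$ and
\[
\widetilde\theta_1-g(x)=O_p\big(n^{-\alpha/(2\alpha+1)}\big).
\]}

Most batches may contain no design point near $x$.

\section{Limits of bias-correction under memory constraint}

Here memory is counted in bits. A \emph{two-part rule with $M$ bits} reads a first part of the data, retains one of $2^M$ states, reads the second part and outputs an estimate. Both stages may use a common random seed, independent of the data, which is not charged. Every one-pass rule with $M$ bits of memory is of this type.

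We first show that the polynomial dependence on $\Delta$ in (\ref{size}) cannot be removed. The argument is the usual one for quantile summaries.

\medskip
\noindent{\bf Proposition 5.1.} {\it Let $p=1$, $\Theta=[0,1]$ and $\ell_i(\theta)=|\theta-Z_i|$. Suppose a two-part rule returns a point $\check\theta$ with $L(\check\theta)\le\min_\Theta L+1$, with probability at least $2/3$, whenever C1 and C2 hold with $H_i=K=\kappa=1$ and $\sum_i b_i\le\Delta$. Then $M=\Omega(\sqrt\Delta)$ as $\Delta\to\infty$.}

\medskip
Our rule makes the loss strictly unbiased, but not the estimator. In the linear model the estimator can be made strictly unbiased by accumulating a $p\times p$ matrix, as in least squares or in Lin and Li (2019). One might hope that randomization permits much less memory at a moderate cost in variance, as it does for the loss. The next theorem rules this out.

Let $Y_i=x_i^T\theta+e_i$ with i.i.d.\ $N(0,1)$ errors, where $4$ divides $p$ and $p$ divides $n$. The two parts are the two halves of the sample. Let $\mathcal X$ be the class of fixed designs for which $X^TX/n$ has all its eigenvalues in $[1/4,9/4]$. For an estimator $\check\theta$ define
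\[
V=\sup_{X\in\mathcal X}\frac np\,E_0|\check\theta|^2,\qquad
\mathcal B=\sup_{X\in\mathcal X}\Big\|\frac{\partial(E_\theta\check\theta-\theta)}{\partial\theta^T}\Big|_{\theta=0}\Big\|_{\rm op}.
\]
The derivative exists when $V<\infty$, which we assume. Strict unbiasedness implies $\mathcal B=0$, even if it is required only for small $\theta$ with a single nonzero coordinate. Least squares has $\mathcal B=0$ and $V\le4$.

\medskip
\noindent{\bf Theorem 5.2.} {\it (i) For every two-part rule with $M\ge1$ bits and every integer $1\le J\le p/184$,
\[
\mathcal B>\frac{4^{-J}}{2p}\qquad\text{or}\qquad V\ge p^{-2}\,2^{J-\sqrt M}.
\]
In particular, for $p\ge184$, every strictly unbiased rule has
\[
V\ge p^{-2}\,2^{\lfloor p/184\rfloor-\sqrt M}.
\]
(ii) There is a two-part rule with $M=3$ that is strictly unbiased for all $\theta$ and all $X\in\mathcal X$, and has $V\le C^p$.}

\medskip
So the least variance $V$ of a strictly unbiased two-part rule is $2^{\Theta(p)}$ for every memory between $3$ bits and a small constant times $p^2$ bits. Known quadratic memory bounds for regression, such as those of Dagan, Kur and Shamir (2019), concern accurate outputs. Part (i) applies even to outputs whose error is exponentially large. Its proof follows the harmonic-analytic approach to one-way communication (Gavinsky et al., 2007; Klartag and Regev, 2011), and uses the evaluation of moments of characteristic polynomials by symmetric functions (Bump and Gamburd, 2006).

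\section{Conclusions and future works}

For Lipschitz, weakly convex losses with quadratic risk, the number of batches, the heterogeneity of their designs and the order of merging impose no first-order statistical cost. Polylogarithmically many stored observations suffice. Strict unbiasedness is cheap for the loss function and exponentially expensive for the estimator.

Some questions remain. The exponents in (\ref{size}) have not been optimized, and the bound is too conservative to guide the choice of $k$ in practice. The optimal powers of $p$ and $\log n$ are unknown. For nonconvex losses we bound the memory but not the running time. Finally, Theorem 5.2 concerns one pass over heterogeneous designs, and it would be of interest to extend it to several passes and to i.i.d.\ designs.

\section*{References}
\begin{description}
\item Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z. and Yi, K. (2013). Mergeable summaries. {\it ACM Trans. Database Syst.}, {\bf 38}.
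\item Bardenet, R., Doucet, A. and Holmes, C. (2017). On Markov chain Monte Carlo methods for tall data. {\it J. Mach. Learn. Res.}, {\bf 18}.
\item Bentley, J. L. and Saxe, J. B. (1980). Decomposable searching problems I. {\it J. Algorithms}, {\bf 1}, 301--358.
\item Bump, D. (2013). {\it Lie Groups}, 2nd ed. Springer.
\item Bump, D. and Gamburd, A. (2006). On the averages of characteristic polynomials from classical groups. {\it Comm. Math. Phys.}, {\bf 265}, 227--274.
\item Campbell, T. (2024). General bounds on the quality of Bayesian coresets. In {\it NeurIPS}.
\item Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. {\it Ann. Statist.}, {\bf 47}, 3244--3273.
\item Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. In {\it COLT}.
\item Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. In {\it STOC}.
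\item Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. In {\it NeurIPS}.
\item Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. {\it J. Amer. Statist. Assoc.}, {\bf 114}, 668--681.
\item Karnin, Z., Lang, K. and Liberty, E. (2016). Optimal quantile approximation in streams. In {\it FOCS}.
\item Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In {\it STOC}.
\item Koenker, R. (2005). {\it Quantile Regression}. Cambridge University Press.
\item Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. {\it Comput. Complexity}, {\bf 8}, 21--49.
\item Langberg, M. and Schulman, L. J. (2010). Universal $\epsilon$-approximators for integrals. In {\it SODA}.
\item Lin, L. and Li, F. (2019). A global bias-correction DC method for biased estimation under memory constraint. arXiv:1904.07477.
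\item Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. {\it J. R. Statist. Soc.} B, {\bf 82}, 69--97.
\item Mai, T., Munteanu, A., Musco, C., Rao, A. B., Schwiegelshohn, C. and Woodruff, D. P. (2023). Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.
\item Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. In {\it NeurIPS}.
\item Naik, C., Rousseau, J. and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. In {\it NeurIPS}.
\item Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. {\it SIAM J. Control Optim.}, {\bf 30}, 838--855.
\item Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise. {\it Statist. Sci.}, {\bf 12}, 279--300.
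\item Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. {\it Inf. Inference}, {\bf 5}, 379--404.
\item Rousseeuw, P. J. and Bassett, G. W. (1990). The remedian: a robust averaging method for large data sets. {\it J. Amer. Statist. Assoc.}, {\bf 85}, 97--104.
\item Shashank S, Chakraborty, M. and Kar, S. (2026). Communication-efficient distributed sketching for sparse linear regression. arXiv:2611.38558.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. {\it Ann. Statist.}, {\bf 47}, 1634--1662.
\item Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. {\it J. Mach. Learn. Res.}, {\bf 14}, 3321--3363.
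\end{description}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $\delta=\theta-\ts$ and $\bar L_A(\theta)=\sum_{i\in A}\{\ell_i(\theta)-\ell_i(\ts)\}$. By the definition of $\psi_i$,
\begin{equation}\label{sub}
\ell_i(\theta+v)-\ell_i(\theta)\ge\psi_i(\theta)^Tv-K\|v\|_i^2 .
\end{equation}
Replacing $v$ by $\pm tv$ and letting $t\downarrow0$ gives $|\psi_i(\theta)^Tv|\le\|v\|_i$. Hence all functions built from the observations in $A$ depend on $\theta$ only modulo $\ker H_A$. We may therefore treat $\|\cdot\|_A$ as a Euclidean norm in dimension at most $p$.

\medskip
\noindent{\it Proof of Lemma 3.1.} Consider one reduction and put $\phi_l(\theta)=\ell_l(\theta)-\psi_l(c)^T\theta$. By (\ref{corr}), the surrogate changes by $\sum_l(w_l'-w_l)\phi_l(\theta)$. If $s_l=0$, then $\phi_l$ is constant. So the difference of the surrogate between $\theta$ and $\theta'$ is unchanged when $W=0$, and otherwise changes by
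\begin{equation}\label{incr}
\sum_{j=1}^k(X_j-EX_j),\qquad X_j=\frac W{k\,s_{I_j}}\{\phi_{I_j}(\theta)-\phi_{I_j}(\theta')\},
\end{equation}
where $E$ is conditional on the data and on all earlier draws. These terms have mean zero. They are integrable because $|\phi_l(\theta)-\phi_l(\theta')|\le2\|\theta-\theta'\|_l$ and $Ew_l'\le w_l$. Adding blocks introduces no error. $\square$

\medskip
\noindent{\it Proof of Lemma 3.2.} (i) Since $\|\cdot\|_i\le\|\cdot\|_B\le\|\cdot\|_A$, we have $\omega_i^A(c,r)\le\omega_i^B(c,r)\le2$.

(ii) Put $\omega'=\omega_i^A(c',r+R)$. The function $\ell_i(\theta)-\psi_i(c')^T\theta$ is $\omega'$-Lipschitz on the ball of radius $r$ about $c$. Applying (\ref{sub}) at $c$ with small increments gives $|(\psi_i(c)-\psi_i(c'))^Tv|\le\omega'\|v\|_A$ for all $v$. Thus, for $r\ge1$,
\[
\omega_i^A(c,r)\le2\omega'\le2(r+R)\,s_i^A(c')\le4rR\,s_i^A(c').
\]

(iii) Let $\gamma_i=\tr(H_A^+H_i)$. Then $\|v\|_i^2\le\gamma_i\|v\|_A^2$ and $\sum_{i\in A}\gamma_i\le p$. The function
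\[
F(v)=\ell_i(\ts+v)-\ell_i(\ts)-\psi_i(\ts)^Tv+K\|v\|_i^2
\]
is convex and nonnegative. Its Lipschitz constant on $\{\|v\|_A<r\}$ is therefore at most $r^{-1}\sup_{\|v\|_A\le2r}F(v)$.

Diagonalize $H_i$ in a basis that is orthonormal for $\|\cdot\|_A$. At most $d$ basis vectors $u_j$ have $\|u_j\|_i>0$, they satisfy $\sum_j\|u_j\|_i^2=\gamma_i$, and $F$ depends only on the corresponding coordinates. In these coordinates the ball of radius $2r$ lies in the convex hull of the points $\pm2r\sqrt d\,u_j$. Hence
\[
\sup_{\|v\|_A\le2r}F(v)\le\sum_j\{F(2r\sqrt d\,u_j)+F(-2r\sqrt d\,u_j)\}.
\]
By {\it C2}, $E[F(v)+F(-v)]\le4K\|v\|_i^2+2b_i$. The supremum thus has mean at most $16Kdr^2\gamma_i+2db_i$. The term $K\|v\|_i^2$ has Lipschitz constant at most $2Kr\gamma_i$ on $\{\|v\|_A<r\}$. Consequently,
\[
E\,\omega_i^A(\ts,r)/r\le18Kd\gamma_i+2db_i\qquad(r\ge1).
\]
Also $\omega_i^A(\ts,r)\le2\sqrt{\gamma_i}$, and it is nondecreasing in $r$. With $J=\lceil\log_2(2\sqrt n)\rceil$ we get
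\[
s_i^A(\ts)\le2\sum_{j=1}^J2^{-j}\omega_i^A(\ts,2^j)+2\sqrt{\gamma_i/n}.
\]
Take expectations, sum over $i\in A$, and use $\sum_i\sqrt{\gamma_i}\le\sqrt{np}$. $\square$

\medskip
We use the following case of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Let $X$ be a continuous process on $\{\|v\|_A<r\}$ with $X(0)=0$ and
\[
Ee^{u\{X(v)-X(v')\}}\le e^{u^2\sigma^2\|v-v'\|_A^2/2}\quad\text{for all }u\in\R\text{ and all }v,v'.
\]
Then, for $t\ge1$ and an absolute constant $C_D$,
\begin{equation}\label{dud}
P\big(\sup|X|>C_D\,\sigma r\sqrt{p+t}\,\big)\le e^{-t}.
\end{equation}

\noindent{\bf Lemma A.1.} {\it For each $A$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\bar L_A(\theta)\ge\tfrac34\kappa\|\delta\|_A^2-\Delta-C(p+t)/\kappa\quad\text{for all }\theta\in\Theta .
\]}

\noindent{\it Proof.} By {\it C1} and Hoeffding's lemma, $X=\bar L_A-E\bar L_A$ satisfies (\ref{dud}) with $\sigma=1$. Put $r_0=16C_D\sqrt{p+t}/\kappa$. For each $j\ge0$, apply (\ref{dud}) with radius $2^jr_0$ and with $4^jt$ in place of $t$. Except with probability $\sum_je^{-4^jt}\le2e^{-t}$, we have $|X|\le\kappa(2^jr_0)^2/16$ on the $j$th ball for every $j$. Hence $|X|\le\kappa\|\delta\|_A^2/4+\kappa r_0^2/16$ everywhere. Now use the lower bound in {\it C2}. $\square$

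\medskip
\noindent{\it Proof of Theorem 3.3.} Put $S=C_1Kd(p+\Delta)\lambda$. We choose $C_1$ large, and then $C_0$ so large that (\ref{size}) gives
\begin{equation}\label{kk}
k\ge64\lambda R^2S,\qquad 16C_DR^3S\sqrt{\lambda/k}\le\epsilon/4 .
\end{equation}
Call the index set of a block a \emph{node}. The nodes are nonrandom and number at most $2n-1$. There are at most $1+\log_2n\le2\lambda$ levels, and nodes of the same level are disjoint. Since the reductions use independent random numbers, we may carry them out in order of level.

\emph{Step 1. A modified run.} At a node $A$, before its reduction, let $c_A$ be the point chosen in step 1) of Subsection 3.2. We define it even if no reduction is needed. Let
\[
T_A=\sum_lw_l\,s_l^A(\ts).
\]
Call $A$ \emph{good} if $\|c_A-\ts\|_A\le R$ and $T_A\le S$. Consider the run that uses the same random numbers but skips the reduction at every node that is not good. If all nodes are good in this run, then it coincides with the actual run, by induction on the level. It therefore suffices to study the modified run.

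In that run, Lemma 3.2(ii) shows that every reduction has
\begin{equation}\label{W}
W\le4RS .
\end{equation}

\emph{Step 2. The total importance.} Fix a node $A$. We follow the sum $\sum_lw_ls_l^A(\ts)$ through the levels below $A$. Let $T^{(-1)}=\sum_{i\in A}s_i^A(\ts)$ be its initial value, and let $T^{(j)}$ be its value after the reductions of level $j$. Its last value is $T_A$.

In a reduction at $B\subset A$, a draw $I$ contributes
\[
\frac Wk\,\frac{s_I^A(\ts)}{s_I^B(c_B)}\le\frac{16R^2S}{k}=:\mu\le\frac1{4\lambda},
\]
by Lemma 3.2(i), (ii), (\ref{W}) and (\ref{kk}). The conditional means of the $k$ contributions add up to at most the previous contribution of $B$.

If $0\le X\le\mu\le1$ and $0\le u\le1$, then $Ee^{uX}\le\exp\{u(1+\mu)EX\}$. The draws of one level are conditionally independent, and the nodes that are not reduced keep their contributions. Therefore
\[
Ee^{uT^{(j)}}\le Ee^{u(1+\mu)T^{(j-1)}}\qquad(0\le u\le1).
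\]
Start from $u=1/4$ and iterate. As $(1+\mu)^{2\lambda}\le e^{1/2}<2$, we obtain
\[
Ee^{T_A/4}\le Ee^{T^{(-1)}/2}\le\exp\Big\{\sum_{i\in A}Es_i^A(\ts)\Big\}.
\]
The last step uses independence and $e^{x/2}\le1+x$ on $[0,2]$. By Lemma 3.2(iii) and Markov's inequality, $P(T_A>S)\le e^{-4\lambda}$ if $C_1$ is large. Hence $T_A\le S$ at all nodes, except with probability at most $\eta/3$.

\emph{Step 3. The compression error.} Let $Q_A$ be either the surrogate at a node $A$ before its reduction, or the final surrogate with $A=\{1,\dots,n\}$. There are at most $2n$ such surrogates. Put
\[
\mathcal E_A(\theta)=Q_A(\theta)-Q_A(\ts)-\bar L_A(\theta).
\]
Fix $r\ge1$ and $\theta,\theta'$ in the ball $\{\|\cdot-\ts\|_A<r\}$. The difference $\mathcal E_A(\theta)-\mathcal E_A(\theta')$ is the sum of the martingale terms (\ref{incr}) over the preceding reductions at nodes $B\subset A$.

Each such $B$ is good, so $\theta$ and $\theta'$ lie in $\{\|\cdot-c_B\|_B<r+R\}$. By (\ref{imp}) and (\ref{W}),
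\[
|X_j|\le\frac Wk(r+R)\|\theta-\theta'\|_B\le\frac{8rR^2S}{k}\|\theta-\theta'\|_B .
\]
Nodes of one level are disjoint, so $\sum_B\|v\|_B^2\le2\lambda\|v\|_A^2$. Hoeffding's lemma, applied draw by draw, shows that $\mathcal E_A$ satisfies (\ref{dud}) with $\sigma=8rR^2S\sqrt{2\lambda/k}$. Take $t=R^2\ge p$. By (\ref{kk}), with probability at least $1-e^{-R^2}$,
\begin{equation}\label{shell}
\sup_{\|\delta\|_A<r}|\mathcal E_A(\theta)|\le16C_Dr^2R^3S\sqrt{\lambda/k}\le\epsilon r^2/4 .
\end{equation}

For $\theta\in\Theta$, Conditions {\it C1} and {\it C2} give
\[
\kappa\|\delta\|_A^2-\Delta\le\sum_{i\in A}\|\delta\|_i\le\sqrt n\,\|\delta\|_A,
\]
so that $\|\delta\|_A\le2\sqrt nR$. Thus at most $4\sqrt nR$ radii $r=1,2,4,\dots$ are needed to cover $\Theta$. For large $C_1$ we have $8n^{3/2}Re^{-R^2}\le\eta/3$. So, except with probability $\eta/3$, (\ref{shell}) holds for all these radii and all the surrogates. Taking the smallest such radius that exceeds $\|\delta\|_A$ yields
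\begin{equation}\label{EA}
|\mathcal E_A(\theta)|\le\epsilon(1+\|\delta\|_A^2)\quad\text{for all }\theta\in\Theta .
\end{equation}

\emph{Step 4. Localization.} Except with probability $\eta/3$, Lemma A.1 holds with $t=4\lambda$ for all the sets $A$ of Step 3. Together with (\ref{EA}) and $\epsilon\le\kappa/4$, it gives
\[
Q_A(\theta)-Q_A(\ts)\ge\tfrac12\kappa\|\delta\|_A^2-\Delta-C(p+\lambda)/\kappa\quad\text{on }\Theta .
\]
If $C_1$ is large, the right side exceeds $1$ whenever $\|\delta\|_A>R$. Since $Q_A(c_A)\le Q_A(\ts)+1$, it follows that $\|c_A-\ts\|_A\le R$ at every node.

With probability at least $1-\eta$, all nodes are therefore good and the two runs coincide. On this event (\ref{EA}) gives (\ref{main}). The same lower bounds give $\|\widetilde\theta-\ts\|\le R$ and $\|\widehat\theta-\ts\|\le R$. Finally, $Q(\widetilde\theta)\le Q(\widehat\theta)$ implies
\begin{equation}\label{gap}
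L(\widetilde\theta)-L(\widehat\theta)\le|\mathcal E(\widetilde\theta)|+|\mathcal E(\widehat\theta)|
\le\epsilon\big(2+\|\widetilde\theta-\ts\|^2+\|\widehat\theta-\ts\|^2\big).
\end{equation}
$\square$

\medskip
\noindent{\it Proof of Theorem 3.4.} Apply Theorem 3.3 with $\eta=1/n$. Then (\ref{main}) holds with probability tending to one, for some $\epsilon=\epsilon_n\to0$. Put $\bar L=L-L(\ts)$ and $\bar Q=Q-Q(\ts)$. By Lemma A.1, with probability tending to one,
\begin{equation}\label{low}
\min\{\bar L(\theta),\bar Q(\theta)\}\ge\tfrac12\kappa\|\delta\|^2-\zeta_n\quad\text{on }\Theta,
\end{equation}
where $\zeta_n=O_p(1)$ does not depend on $\theta$.

(i) By (\ref{low}), $\|\widetilde\theta-\ts\|$ and $\|\widehat\theta-\ts\|$ are $O_p(1)$. Now use (\ref{gap}).

(ii) The vectors $\widetilde u=H^{1/2}(\widetilde\theta-\ts)$ and $u_n=G_n^{-1}\xi_n$ are $O_p(1)$. By {\it C3} and part (i),
\[
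\tfrac12(\widetilde u-u_n)^TG_n(\widetilde u-u_n)=L(\widetilde\theta)-L(\ts+H^{-1/2}u_n)+o_p(1)\le o_p(1).
\]
The same argument applies to $\widehat\theta$.

(iii) Let $\nu(r)$ be the volume of $\Theta\cap\{\|\delta\|<r\}$. Convexity of $\Theta$ gives $\nu(r)\le r^p\nu(1)$ for $r\ge1$. By {\it C2} and (\ref{dud}), $\sup_{\|\delta\|<1}\bar L=O_p(1)$. Hence $\nu(1)/\int_\Theta e^{-\bar L}\pi=O_p(1)$. On the other hand, (\ref{main}) and (\ref{low}) give
\[
\int_\Theta|e^{-\bar Q}-e^{-\bar L}|\,\pi\le\epsilon_ne^{\zeta_n}\int_\Theta(1+\|\delta\|^2)e^{-\kappa\|\delta\|^2/2}\,\pi=O_p(\epsilon_n)\,\nu(1).
\]
The total variation distance is at most the left side divided by $\int_\Theta e^{-\bar L}\pi$, and this ratio is $o_p(1)$. $\square$

\medskip
\noindent{\it Proof of Corollary 4.1.} Condition {\it C1} is immediate. Near $\ts$, the function $r_1$ lies between two positive multiples of $|\delta|^2$. The upper bound extends to $\R^p$ by the Lipschitz property. The lower bound extends to $\Theta$ by compactness and uniqueness. So {\it C2} holds with $\Delta=0$.

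By Theorem 3.4(i), $\widetilde\theta$ is consistent and minimizes $L/n$ to within $o_p(1/n)$. The same is true of $\widehat\theta$. Under our Lipschitz and differentiability assumptions, Theorem 5.23 of van der Vaart (1998) states that every such estimator equals
\[
\ts-G^{-1}n^{-1}\sum_i\nabla\ell_i(\ts)+o_p(n^{-1/2}).
\]
Both assertions follow. $\square$

\medskip
\noindent{\it Proof of Corollary 4.2.} Condition {\it C1} holds because $v_i\le\sqrt{v_i}$. For $v_i>0$, put $t_i=g(X_i)-z_i^T\ts=O(h^\alpha)$ and $u=z_i^T\delta$. Then
\[
r_i(\theta)=v_i\{\Phi_i(u-t_i)-\Phi_i(-t_i)\},\qquad\Phi_i(y)=\int_0^y(F_i(v)-\tau)\,dv .
\]
Here $0\le\Phi_i(y)\le\overline fy^2/2$ for all $y$. On the bounded range that arises for $\theta\in\Theta$, also $\Phi_i(y)\ge\underline fy^2/2$. Hence $r_i\le\overline fv_i(u^2+t_i^2)$ everywhere, and $r_i\ge\underline fv_iu^2/4-\overline fv_it_i^2$ on $\Theta$. So {\it C2} holds with $\Delta=O(nh^{2\alpha+1})=O(1)$, and Theorem 3.4(i) applies. $\square$

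\medskip
\noindent{\it Proof of Proposition 5.1.} Given bits $y_1,\dots,y_t$, let the first part contain $5t$ copies of each point $z_j=(2j-2+y_j)/(2t)$. Given an index $j$, let the second part contain $5t(t-j)$ zeros and $5t(j-1)$ ones. Conditions {\it C1} and {\it C2} hold with $b_i=2$, and $\sum_ib_i\le20t^2$.

Apart from the $j$th group, the observations can be paired on opposite sides of $z_j$. Hence $L(\theta)-L(z_j)\ge5t|\theta-z_j|$. A successful output is thus within $1/(5t)$ of $z_j$, and it determines $y_j$. A one-way protocol that recovers any requested bit out of $t$ with probability $2/3$ needs $\Omega(t)$ bits, even with a common seed (Kremer, Nisan and Ron, 1999). Take $t=\lfloor\sqrt{\Delta/20}\rfloor$. $\square$

\medskip
\noindent{\it Proof of Theorem 5.2(i).} Put $q=p/4$. For a unitary $q\times q$ matrix $U$, let $\Pi(U)$ be its $J$th exterior power. This is an irreducible unitary representation of dimension $D=\binom qJ$. Its character $\chi(U)=\tr\Pi(U)$ is the coefficient of $z^J$ in $\det(I+zU)$.

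We use three standard facts about a Haar-distributed $U$ (see Bump, 2013). For every $D\times D$ matrix $F$, all integers $j\ge0$ and $s\ge1$, and $|z|<1$,
\begin{gather}
E|\tr(\Pi(U)F)|^2=\|F\|_{\rm HS}^2/D,\label{f1}\\
E[\tr(U^j)\,\overline{\chi(U)}]=(-1)^{J-1}1\{j=J\},\label{f2}\\
E|\det(I+zU)|^{2s}\le(1-|z|^2)^{-s^2}.\label{f3}
\end{gather}
The first is Schur orthogonality. The second follows from the expansion of a power sum in hook Schur functions. For the third, the dual Cauchy identity and the orthonormality of characters express the left side as a sum of squared Schur functions in $s$ variables equal to $|z|$, taken over a subset of the partitions. By the Cauchy identity, the sum over all partitions is the right side.

\emph{Step 1. The designs.} Identify $\R^p$ with $\mathbb C^q\times\mathbb C^q$. For unitary $U$ and $U'$, let $\mathbf A$ be the real $p\times p$ form of
\[
\begin{pmatrix}I&-U/2\\-U'/2&I\end{pmatrix}.
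\]
Its singular values lie in $[1/2,3/2]$. The first half of the design consists of $n/p$ copies of the upper $p/2$ rows of $\sqrt p\,\mathbf A$, and the second half of $n/p$ copies of the lower rows. Then $X^TX/n=\mathbf A^T\mathbf A$, so $X\in\mathcal X$.

At $\theta=0$ the score is $X^TY=\sqrt n\,\mathbf A^T\xi$. Here $\xi=(\xi_1,\xi_2)\sim N(0,I_p)$ collects the standardized sums of the responses over the copies, and $\xi_2$ depends on the second half only. Differentiating $E_\theta\check\theta$ at zero gives
\begin{equation}\label{score}
\sqrt n\,E_0[\check\theta\xi^T]=(I+\mathbf B)\mathbf A^{-1}
\end{equation}
for a matrix $\mathbf B$ with $\|\mathbf B\|_{\rm op}\le\mathcal B$. The lower right block of $\mathbf A^{-1}$ is the real form of $(I-U'U/4)^{-1}$.

\emph{Step 2. Small bias forces a correlation.} Let $\theta=0$, and let $U$ and $U'$ be independent and Haar-distributed. Let $\mathcal S$ consist of the seed and the retained state. Write $\check\theta_2\in\mathbb C^q$ for the second component of $\check\theta$, and put
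\[
g=\tfrac12\sqrt n\,E[\xi_2^*\check\theta_2\mid\mathcal S,U'] .
\]
The second-half responses are independent of $(\mathcal S,U,U')$. So the Cauchy--Schwarz inequality gives
\[
E|g|^2\le\tfrac n4\cdot2q\cdot E|\check\theta|^2\le2q^2V .
\]
Moreover $\check\theta$ depends on $U$ only through $\mathcal S$. Hence $E[g\mid U,U']=\frac12\sqrt n\,E[\xi_2^*\check\theta_2\mid U,U']$. By (\ref{score}), this equals
\[
\tr(I-U'U/4)^{-1}=\sum_{j\ge0}4^{-j}\tr\{(U'U)^j\}
\]
plus an error whose real and imaginary parts are each at most $2q\mathcal B$ in absolute value. Suppose $\mathcal B\le4^{-J}/(2p)$. Since $E|\chi(U'U)|\le1$, (\ref{f2}) gives
\begin{equation}\label{corrlow}
\big|E[g\,\overline{\chi(U'U)}]\big|\ge4^{-J}-p\mathcal B\ge4^{-J}/2 .
\end{equation}

\emph{Step 3. Small memory limits the correlation.} Put $F=E[\Pi(U)\mid\mathcal S]$. As $U'$ is independent of $(U,\mathcal S)$, (\ref{f1}) gives
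\begin{equation}\label{corrup}
\big|E[g\,\overline{\chi(U'U)}]\big|^2=\big|E[g\,\overline{\tr(\Pi(U')F)}]\big|^2\le2q^2V\,E\|F\|_{\rm HS}^2/D .
\end{equation}
Let $U_1$ and $U_2$ be conditionally independent copies of $U$ given $\mathcal S$. Then $E\|F\|_{\rm HS}^2=E\chi(U_1U_2^*)$.

Fix the seed. Let $f_a(U)\in[0,1]$ be the probability of state $a$ given $U$, and let $P_a=\int f_a$. With respect to Haar measure, the density of $U_1U_2^*$ at $T$ is
\[
\sum_{a:P_a>0}P_a^{-1}\int f_a(TU)f_a(U)\,dU\le2^M .
\]
Take $|z|^2=1/2$ and $s=\lceil\sqrt M\rceil$. By H\"older's inequality and (\ref{f3}),
\[
E|\det(I+zU_1U_2^*)|\le\big(2^M2^{s^2}\big)^{1/(2s)}\le2^{\sqrt M+1/2}.
\]
Cauchy's formula for the coefficient of $z^J$ now gives $E\|F\|_{\rm HS}^2\le2^{J/2+\sqrt M+1/2}$.

Combining this with (\ref{corrlow}) and (\ref{corrup}), we find
\[
V\ge\frac{D\,(16\sqrt2)^{-J}\,2^{-\sqrt M}}{8\sqrt2\,q^2}.
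\]
For $J\le q/46$ we have $D\ge(q/J)^J\ge46^J$. Since $46>32\sqrt2$ and $8\sqrt2\,q^2\le p^2$, the result follows. $\square$

\medskip
\noindent{\it Proof of Theorem 5.2(ii).} For the two halves $(X_j,Y_j)$ put $G_j=X_j^TX_j/n$ and $g_j=X_j^TY_j/\sqrt n$, and let $G=G_1+G_2$. The least squares estimator is $n^{-1/2}G^{-1}(g_1+g_2)$. We estimate it without bias, conditionally on the data.

Let $z\in\mathbb C^p$ have density $(8\pi)^{-p}e^{-|z|^2/8}$. The Gaussian integral and the expansion of a determinant in complementary minors give
\begin{gather*}
G^{-1}=8^p\det G\cdot E\big[\operatorname{Re}(zz^*)\,e^{-z^*G_1z}\,e^{-z^*G_2z+|z|^2/8}\big],\\
\det G=\sum_{|I|=|I'|}\pm\det(G_1)_{I,I'}\,\det(G_2)_{I^c,I'^c}.
\end{gather*}
The sum has at most $4^p$ terms, and each minor is at most $(9/4)^p$ in absolute value.

The seed contains $z$, a uniform pair $(I,I')$, a uniform coordinate $a$, and a variable $u$ with density $e^{-|u|}/2$, all independent. The first stage retains three conditionally independent bits:
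\begin{enumerate}
\item[1)] a sign with mean $(4/9)^p\det(G_1)_{I,I'}$;
\item[2)] a Bernoulli variable with mean $e^{-z^*G_1z}$;
\item[3)] the indicator $1\{u<g_{1a}\}$.
\end{enumerate}
Given the data and $a$, the variable $2e^{|u|}(1\{u<g_{1a}\}-1\{u<0\})$ has mean $g_{1a}$ and second moment at most $2e^{|g_{1a}|}$.

The two identities express $G^{-1}(g_1+g_2)$ as a sum over $(I,I',a)$ of expectations over $z$. The second stage takes the sampled term, substitutes the three unbiased estimates for the quantities that depend on the first half, and multiplies by the number of triples $(I,I',a)$. The result has conditional mean $G^{-1}(g_1+g_2)$, and it is integrable for every $\theta$. Divided by $\sqrt n$, it is strictly unbiased.

In its second moment, the Bernoulli variable and the remaining exponential factor contribute
\[
e^{-z^*G_1z-2z^*G_2z+|z|^2/4}\le1,
\]
because $G\succeq I/4$. The other factors contribute at most $C^p$ at $\theta=0$, since $g_{1a}$ and $g_{2a}$ are then centered normal with variance at most $9/4$. Hence $V\le C^p$. $\square$

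\end{document}
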